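# Sharp Collapse Times and the Limits of Acceleration in Co-Evolving Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li introduced a loop in which a text model and a Gaussian image model are retrained on each other's samples. They showed that sufficiently many image updates push the collapse of the text model to nearly its fastest possible rate. We determine how far this acceleration goes. Suppose there are $K$ texts, batches have size $N$, each text update is followed by $1\le m\le e^N$ image updates, and a refit needs two images. First, the worst-case collapse time has order $N+K^2/(mN^2)$ in every dimension. One image update thus gives the fastest order when $K\lesssim N^{3/2}$, and order $K^2/N^3$ updates are needed beyond that. Second, for separated initial means, we find a variational formula for the worst-case collapse time in terms of $N$, $K$, $m$, the dimension and the separation. Third, we construct a system that collapses abruptly at an explicit multiple of $\log K$. To first order this time is the same whether the image model is frozen or updated $K^{o(1)}$ times per step.

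## 1 Introduction

A generative model that is retrained on its own samples loses diversity [1, 14]. For a single discrete model the speed is well understood. Refitting to $N$ samples gives a Wright–Fisher chain, which collapses in order $N$ steps whatever the size of the vocabulary [13, 15].

Gao and Li [8] proposed a model of two generators that train each other. A text model is updated by averaging the posterior distributions of generated images, and a conditional Gaussian image model is refitted to images of generated texts. They proved that expected text diversity falls by at most a fraction $1/N$ per step, and that a diffuse frozen image model can make the loss arbitrarily slow. They also proved an acceleration theorem: if the means stay separated, the covariances contract, and the image model is updated sufficiently often between text updates, then the fraction lost is nearly $1/N$.

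For a given training schedule, these results leave the collapse time anywhere between order $N$ and infinity. This raises three questions. (i) *How many image updates does acceleration require?* (ii) *How does the collapse time depend on the corpus, the dimension and the initial separation?* (iii) *Must co-evolution accelerate collapse at all?*

### 1.1 Contributions

We answer the questions in turn.

(i) *We find the number of image updates that is necessary and sufficient for collapse in order $N$ steps.* The lower bound allows any refitting rule (Theorem 4.1). The matching upper bound allows arbitrary initial Gaussians, including identical ones, and has dimension-free constants (Theorem 4.2 and Corollary 4.3).

(ii) *We determine the worst-case collapse time under separation.* We do this for the frozen system (Theorem 3.1) and for the co-evolving system (Theorem 4.4). Extra image updates help polynomially in fixed dimension. In high dimension with a very large corpus they help only logarithmically (Corollary 4.5).

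(iii) *We give an example with no acceleration to first order.* The frozen and co-evolving systems have a cutoff at the same time (Theorem 5.1).

### 1.2 Notations

For a probability vector $p$, write $p(A)=\sum_{i\in A}p_i$ and $\operatorname{Ent}(p)=-\sum_i p_i\log p_i$. Sums over $i\ne j$ run over ordered pairs. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $k$ and $\delta$ of Section 2. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 Problem Setup: Training Procedure and Collapse Time

### 2.1 The Training Procedure

The state after macro step $t$ consists of a probability vector $p_t$ on $K\ge2$ texts and a Gaussian law $q_{t,i}$ on $\mathbb R^d$ for each text $i$. We call $p_{t,i}$ the *weight* of $i$. Initial covariances are positive definite, and a zero weight stays zero. Put
$$r_t=\sum_i p_{t,i}\,q_{t,i},\qquad L_{t,i}=\frac{\mathrm dq_{t,i}}{\mathrm dr_t}\quad(p_{t,i}>0).$$
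Then $p_{t,i}L_{t,i}(y)$ is the posterior probability of text $i$ given the image $y$, even if some covariances have become singular.

Fix integers $m\ge0$ and $N\ge k\ge1$. Macro step $t+1$ has two parts.

1. **Text update.** Draw $N$ independent texts from $p_t$, and an image $y^{(j)}$ for each. Set
$$p_{t+1,i}=p_{t,i}\,\bar L_{t,i},\qquad \bar L_{t,i}=\frac1N\sum_{j=1}^N L_{t,i}(y^{(j)}).$$
2. **Image updates.** Repeat the following $m$ times. Draw $N$ independent texts from $p_{t+1}$, and an image for each from its current law. A text drawn at least $k$ times is *refitted*: its mean and covariance become the sample mean and unbiased sample covariance of its images. A refit from a single image changes only the mean. All other texts keep their laws.

This is Algorithm 1 of [8] with $M_t=1$ and $N_t=m$. The case $m=0$ is the frozen image model.

The threshold $k$ is needed because the covariance formula in [8] is undefined for a text drawn at most once. Skipping such texts gives $k=2$, the case quoted in the abstract. Updating the mean whenever possible gives $k=1$, and insisting on nonsingular covariances gives $k=d+1$.

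### 2.2 The Collapse Time

As in [8], text diversity is $H_t=1-\sum_ip_{t,i}^2$. Fix $\delta\in(0,1/10]$ and define
$$T_{\rm col}=\inf\{t:\ \mathbb EH_t\le\delta\}.$$
By [8, Section 3.1], $\mathbb EH_t$ is nonincreasing and $\mathbb EH_t\ge(1-1/N)^tH_0$. (The latter holds because a posterior probability with mean $p$ has variance at most $p(1-p)$.) Hence
$$T_{\rm col}\ge 4N/5\qquad\text{if $p_0$ is uniform.}\tag{1}$$

Call an initial state *$s$-separated* if $q_{0,i}=\mathcal N(\mu_i,\sigma^2I)$ and $\|\mu_i-\mu_j\|^2\ge s\sigma^2$ for all $i\ne j$. By scaling we take $\sigma=1$. Let $T^\star$ be the supremum of $T_{\rm col}$ over all $s$-separated states, with $p_0$ arbitrary and $N,K,d,m$ given.

## 3 The Baseline: A Frozen Image Model

To measure acceleration we first need the frozen collapse time.

**Theorem 3.1 (Collapse time under a frozen image model).** *If $m=0$ and $0<s\le1$, then*
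$$T^\star\asymp\frac Ns\,\min\{d,\log K\}.$$

All proofs are in Appendix B. Theorem 3.1 is the sharp form of the slow-convergence result in [8, Section 4.1]. Diffuse images delay collapse by a factor $1/s$. A large corpus can delay it by a further factor $\log K$, as long as the dimension leaves room for all the means to be close together.

## 4 Image-Driven Acceleration and Its Limits

We give a general lower bound in Section 4.1 and a general upper bound in Section 4.2. Section 4.3 combines them.

### 4.1 Slow Collapse Due to a Large Corpus

A text of small weight is seldom refitted. Until it is, its weight can grow only as fast as the initial images allow.

**Theorem 4.1 (Persistence of text diversity).** *Let $p_0$ be uniform on $K'$ texts whose initial laws satisfy $\chi^2(q_{0,i}\|q_{0,j})\le\chi$ for all pairs. For all $m\ge0$, $t\ge0$ and $1/K'<b\le1$,*
$$\mathbb EH_t\ \ge\ 1-b-tm(Nb)^k-\frac{2+t\chi/N}{\log(K'b)}.$$

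The term containing $m$ bounds the mass of texts that are refitted before their weight exceeds $b$. The last term bounds the mass of those that exceed $b$ first. The proof uses nothing about the outcome of a refit, so a different estimator or a non-Gaussian family would obey the same bound.

### 4.2 Fast Collapse without Mean Separation

Define
$$\Phi_t(b)=\sum_i\min\{p_{t,i},b\}.$$
This is small when most of the mass lies on texts of weight well above $b$.

**Theorem 4.2 (Collapse from an arbitrary state).** *For each $\eta>0$ there is $A=A(\eta,k)$ with the following property. For every initial state, $m\ge1$, $t_0\ge0$ and $b\in(0,1]$,*
$$\mathbb EH_{t_0+T}\le2\,\mathbb E\Phi_{t_0}(b)+\eta\qquad\text{whenever}\quad T\ge A\Big(N+\log m+\frac1{m(Nb)^k}\Big).$$

No separation is assumed, because the refits create it. A constant amount of separation would still cost a logarithmic factor, as Theorem 3.1 shows. We prove instead that the overlap between texts of comparable weight decays polynomially in time, although their sampling rates depend on that overlap. This makes the time spent at the different weight scales summable.

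**Corollary 4.3 (Worst-case collapse time).** *Let $1\le m\le e^N$. In every dimension, the supremum of $T_{\rm col}$ over all initial states is*
$$\asymp\ N+\frac{K^k}{mN^k}.$$
*This order is attained when $p_0$ is uniform and all initial image laws coincide.*

Collapse in order $N$ steps is therefore guaranteed exactly when $m\gtrsim K^k/N^{k+1}$. For $k=2$, one image update per step suffices up to $K\asymp N^{3/2}$. The experiments of [8], with $K=5$ and $N=1000$, lie far below this threshold.

### 4.3 The Collapse Time under Separation

For $s>0$ and real $n\in[1,K]$, define
$$P(n)=\frac{Nd}{s}\big(n^{-2/d}-K^{-2/d}\big),\qquad W(n)=\frac1m\Big(\frac nN\Big)^k,\qquad \Theta=\min_{1\le n\le K}\{P(n)+W(n)\}.$$
Here $P(n)$ represents the time the initial images need to prune the corpus to about $n$ texts. The term $W(n)$ is the time one of these texts then waits for a refit. The next theorem says that the best split between the two stages gives the true order.

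**Theorem 4.4 (Sharp collapse time of the co-evolving system).** *Let $m\ge1$ and $s>0$. Put $d_*=1$ if $sK^{2/d}\le1$, and $d_*=d$ otherwise. Then*
$$\frac c{d_*}\,(N+\Theta)\ \le\ T^\star\ \le\ C\,(d_*N+\Theta+\log m).$$

For $m\le e^N$ we thus have $T^\star\asymp N+\Theta$ in each fixed dimension. The constants are dimension-free in the diffuse regime $sK^{2/d}\le1$, where $K$ separated means fit in a ball of radius $\sigma$.

**Corollary 4.5 (High and low dimension).** *Let $1\le m\le e^N$ and $s>0$.*

*(i) If $d\ge\log K$ and $s\le e^{-2}$, then*
$$T^\star\asymp N+\frac Ns\log\Big(1+\frac{sK^k}{mN^{k+1}}\Big).$$

*(ii) With constants that may also depend on $d$,*
$$T^\star\asymp N+\min\Big\{\frac{K^k}{mN^k},\ \Big(\frac Ns\Big)^{\frac{kd}{kd+2}}(mN^k)^{-\frac2{kd+2}}\Big\}.$$

By (i), $T^\star=O(N)$ still requires $m\gtrsim K^k/N^{k+1}$ when the initial means are separated. So no smaller order of $m$ can guarantee the conclusion of the acceleration theorem [8, Section 4.2] at every step. If the corpus consists of all prompts of a given length, this number is exponential in the length.

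## 5 A Co-Evolving System with No Acceleration

The preceding bounds leave open a speed-up by a constant factor. We now rule this out in an example.

Fix $N$ and $\gamma>0$. With $g_1,\dots,g_N$ independent standard normal variables, let
$$\bar\Lambda=\frac1N\sum_{j=1}^Ne^{\sqrt\gamma\,g_j-\gamma/2},\qquad \mathcal I=\mathbb E[\bar\Lambda\log\bar\Lambda]>0.$$

**Theorem 5.1 (A common cutoff for frozen and co-evolving models).** *Let $K\to\infty$, with $p_0$ uniform and $q_{0,i}=\mathcal N(\mu_i,I)$. Suppose $\|\mu_i\|^2=\gamma$ and $\max_{i\ne j}|\langle\mu_i,\mu_j\rangle|\to0$, as for orthogonal means in dimension $K$. Let $m=m(K)\ge0$ satisfy $\log(1+m)=o(\log K)$. Then*
$$\mathbb EH_{\lfloor\alpha\log K/\mathcal I\rfloor}\longrightarrow\begin{cases}1,&0<\alpha<1,\\0,&\alpha>1.\end{cases}$$

The theorem includes $m=0$, so the ratio of the co-evolving collapse time to the frozen one tends to $1$. It also shows that $H_t$ gives almost no warning, since it stays near its maximum for all but a vanishing fraction of the time to collapse.

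## 6 Related Work

### 6.1 Empirical Studies

Degradation under recursive training is documented in [1, 14]. Loops that involve both vision-language models and diffusion models are examined in [10].

### 6.2 Theoretical Studies

Collapse rates for a single discrete or Gaussian model are proved in [3, 13, 15], and drift in $n$-gram models is analyzed in [12]. For several interacting models, [16, 17, 18] study homogenization, fixed points and the interaction graphs that lead to collapse. These works do not treat posterior averaging, where the noise in one model is set by the state of the other. The closest work is [8], which is the source of the model, the martingale property and the bound (1). We know of no earlier bounds that determine its collapse time as a function of the corpus size.

### 6.3 Comparison with Stochastic Localization and Controlled Martingales

For $N=1$ and $m=0$, the text model performs Bayesian updating from Gaussian observations. This is a discrete form of Eldan's stochastic localization [5, 6]. Lemma B.2(b) adapts the $1/t$ covariance bound for that process [5, 7], using bounded test functions so that refitted texts cannot interfere.

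Polynomial anti-concentration for martingales with adaptively chosen variances was proved in [4, 9]. Lemma B.4 borrows the use of self-similar comparison functions from Armstrong and Zeitouni [2]. Our steps are unbounded and their scale is random, so we prove the estimate directly. The use of moments of order just above one in Theorem 5.1 comes from the theory of multiplicative cascades [11].

## 7 Conclusion

Image updates accelerate collapse once texts are frequent enough to be refitted. For a corpus of size up to order $N^{1+1/k}$, one update per step gives the fastest possible order. For larger corpora, Theorem 4.4 quantifies the gain, and Theorem 5.1 shows that it can vanish to first order.

Our bounds may differ by an additive $\log m$ when $m>e^N$, and by factors of $d$ outside the diffuse regime. The lower bounds use the fact that, as in [8], each text has its own image parameters. Whether they survive parameter sharing between texts is open.

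## References

1. S. Alemohammad et al. Self-consuming generative models go MAD. ICLR, 2024.
2. S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26, 2016.
3. Q. Bertrand et al. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.
4. T. de la Rue. Vitesse de dispersion pour une classe de martingales. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.
5. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68, 2022.
6. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
7. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
8. W. Gao and M. Li. Convergence dynamics and stabilization strategies of co-evolving generative models. arXiv:2503.08117, 2025.
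9. O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.
10. Z. Hu et al. Multi-modal synthetic data training and model collapse: insights from VLMs and diffusion models. arXiv:2505.08803, 2025.
11. J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 1976.
12. S. Riis. Drift and selection in LLM text ecosystems. arXiv:2604.08554, 2026.
13. M. E. A. Seddik et al. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.
14. I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.
15. A. T. Suresh, A. Thangaraj and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.
16. H. A. Vu et al. What happens when generative AI models train recursively on each others' outputs? arXiv:2505.21677, 2025.
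17. X. Wei, Y. Zhang and X. Zhang. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409, 2026.
18. Y. Wu, K. Zhou and W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151, 2026.

**Roadmap.** Appendix A collects elementary facts. Appendices B.1, B.2 and B.3 prove the results of Sections 3, 4 and 5.

## A Mathematical Background

### A.1 Martingales and Refits

Let $\mathcal F_t$ be the history through macro step $t$. Since $\int L_{t,i}\,\mathrm dr_t=1$, each weight is a martingale. The concave functions $H_t$ and $\Phi_t(b)$ are therefore supermartingales. By a union bound,
$$\mathbb P(i\text{ is refitted in macro step }t\mid\mathcal F_{t-1},p_t)\le m(Np_{t,i})^k.\tag{2}$$

For $X\sim\operatorname{Binomial}(N,p)$, put $\kappa(p)=\mathbb E[X^{-1};X\ge k]\le1$. Then
$$\kappa(p)\asymp\min\{(Np)^k,(Np)^{-1}\}.\tag{3}$$
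For the upper bound, use $\kappa\le\mathbb P(X\ge k)\le(Np)^k$ and $\kappa\le2\mathbb E(X+1)^{-1}\le2/(Np)$. For the lower bound, split the trials into $k$ groups of size at least $N/(2k)$. Asking for a success in each group gives $\mathbb P(X\ge k)\ge(\min\{1,Np\}/(4k))^k$. Conditioning on the position of the $k$th success gives $\mathbb E[X\mid X\ge k]\le k+Np$. Jensen's inequality now yields (3).

### A.2 Distances between Distributions

The Bhattacharyya coefficient is $B(q,q')=\int\sqrt{\mathrm dq\,\mathrm dq'}$. It does not decrease on passing to marginals. Since $2(1-B)$ is a squared $L^2$ distance,
$$1-B(q,q')\le2\big(1-B(q,r)\big)+2\big(1-B(q',r)\big).\tag{4}$$
Two one-dimensional Gaussians whose means differ by $\Delta$ and whose variances sum to $v$ have $B\le e^{-\Delta^2/(4v)}$. For the densities $q,q'$ of $\mathcal N(\mu,I)$ and $\mathcal N(\mu',I)$,
$$\int q^a(q')^{1-a}=e^{a(a-1)\|\mu-\mu'\|^2/2}.\tag{5}$$
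In particular, $B(q,q')=e^{-\|\mu-\mu'\|^2/8}$ and $\chi^2(q\|q')=e^{\|\mu-\mu'\|^2}-1$.

### A.3 Packings

A ball of radius $\sqrt s\,n^{1/d}$ contains at least $n$ points at mutual distance at least $\sqrt s$. Indeed, balls of radius $\sqrt s$ around a maximal such set cover it.

Conversely, let $n\ge1$ and $R=\sqrt s\,n^{1/d}/3$. In a $\sqrt s$-separated set, each point is at distance less than $R$ from at most $n$ points, itself included. This is clear if $R\le\sqrt s$. Otherwise, comparing volumes bounds the number by $(1+2R/\sqrt s)^d\le n$.

## B Proofs of Theorems

In one-step computations we condition on the current state, drop the time index, and mark updated quantities with a prime.

### B.1 Proofs of Theorems in Section 3

The three lemmas below hold for all $m\ge0$ and are reused later. Define $\beta_{t,i}=B(q_{t,i},r_t)$ and
$$\mathcal D_{t,i}(b)=b\,\mathbb E\big[e^{-p_{t+1,i}/b}-e^{-p_{t,i}/b}\,\big|\,\mathcal F_t\big]\ge0.$$
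Telescoping and using $b(1-e^{-p/b})\le\min\{p,b\}$, we obtain
$$\sum_{t\ge t_0}\mathbb E\sum_i\mathcal D_{t,i}(b)\le\mathbb E\Phi_{t_0}(b)\le1.\tag{6}$$

**Lemma B.1 (Distinguishable texts move).** *Let $\lambda,M\ge2$ and $b/\lambda<p_i\le b$. Then*
$$p_i(1-\beta_i)\le e\lambda N\,\mathcal D_i(b),\tag{7}$$
$$p_i\le\sqrt M\,p_i\beta_i+4e\,(1+2\lambda N/M)\,\mathcal D_i(b).\tag{8}$$

*Proof.* Write $p=p_i$, $L=L_i(y)$ with $y\sim r$, and $X=p(L-1)/(Nb)$. Then $\mathbb EX=0$ and
$$\mathcal D_i(b)=be^{-p/b}\big((\mathbb Ee^{-X})^N-1\big).$$
Bernoulli's inequality and $e^{-x}-1+x\ge x^2/(2+\max\{x,0\})$ give
$$\mathcal D_i(b)\ge\frac1e\,\mathbb E\frac{p^2(L-1)^2}{2Nb+pL}\ge\frac pe\,\mathbb E\frac{(L-1)^2}{2\lambda N+L}.$$
The last fraction is at least $(\sqrt L-1)^2/(2\lambda N)$, and $\mathbb E(\sqrt L-1)^2=2(1-\beta_i)$. This proves (7). On $\{L>M\}$ the fraction is at least $L/(4(1+2\lambda N/M))$. Since $1=\mathbb EL\le\sqrt M\beta_i+\mathbb E[L;L>M]$, we obtain (8). ∎

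Let $U_t$ be the set of texts that are not refitted in macro steps $1,\dots,t$. Let $\ell_t(b)$ be the total weight at time $t$ of those $i\in U_t$ with $p_{t,i}\le b$.

**Lemma B.2 (Pruning).** *Suppose $q_{0,i}=\mathcal N(\mu_i,I)$, and each $\mu_i$ is at distance less than $R$ from at most $n$ means, itself included. Let $b\in(0,1]$, $t_0\ge0$ and $T\ge1$.*

*(a) Some $t\in[t_0,t_0+T)$ satisfies*
$$\mathbb E\ell_t(b)\le nb+\frac{CN}{T\min\{1,R^2\}}\,\min\big\{\log(1+Kb),\ 1+\mathbb E\operatorname{Ent}(p_{t_0})\big\}.$$

*(b) We have $(\mathbb E\ell_T(b))^2\le nb+2eN(1+3d/R^2)/T$.*

*(c) If $m=0$ and $n=1$, then*
$$\mathbb EH_{t_0+T}\le\frac{CN(1+\mathbb E\operatorname{Ent}(p_{t_0}))}{T\min\{1,R^2\}},\qquad\mathbb EH_T\le\frac{2eN}T\Big(1+\frac{3d}{R^2}\Big).$$

*Proof.* (a) Put $\rho=(1-e^{-R^2/8})/4$, and let $E_t=\{i\in U_t:1-\beta_{t,i}<\rho\}$. By (4), any two texts in $E_t$ have means at distance less than $R$. Hence $|E_t|\le n$, and $E_t$ contributes at most $nb$ to $\ell_t(b)$.

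A text in $U_t\setminus E_t$ with weight in $(2^{-j-1}b,2^{-j}b]$ has $p_{t,i}\le2eN\rho^{-1}\mathcal D_{t,i}(2^{-j}b)$ by (7). By (6), the expected weight of these texts, summed over $j\ge0$ and $t\ge t_0$, is at most
$$\frac{2eN}\rho\sum_{j\ge0}\mathbb E\Phi_{t_0}(2^{-j}b)\le\frac{8eN}\rho\,\mathbb E\sum_ip_{t_0,i}\log_2\Big(1+\frac b{p_{t_0,i}}\Big).$$
Here we used that $\sum_j\min\{p,2^{-j}b\}$ equals $2b$ if $p\ge b$, and is at most $p(3+\log_2(b/p))$ otherwise. Finally, $\sum_ip_i\log(1+b/p_i)$ is at most $\log(1+Kb)$ by Jensen's inequality, and at most $\log2+\operatorname{Ent}(p)$. Averaging over $t$ proves (a).

(b) Fix $\omega$ with $\|\omega\|\le1$, and put $f_j=e^{\mathrm i\langle\omega,\mu_j\rangle}$. Define
$$V_t=\min_{z\in\mathbb C}\sum_{j\in U_t}p_{t,j}|f_j-z|^2\le1,$$
and let $z_t$ be a minimizer. The variable $Z=\sum_{j\in U_t}p_{t+1,j}(f_j-z_t)$ is an average of $N$ independent centered copies of
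$$\zeta(y)=\sum_{j\in U_t}p_{t,j}L_{t,j}(y)(f_j-z_t),\qquad y\sim r_t.$$
The Gaussian characteristic function gives $\mathbb E[\zeta(y)e^{-\mathrm i\langle\omega,y\rangle}]=e^{-\|\omega\|^2/2}V_t$. Therefore $\mathbb E[|Z|^2\mid\mathcal F_t]\ge V_t^2/(eN)$.

Taking $z=z_t+Z$ and using $U_{t+1}\subseteq U_t$, we get
$$V_{t+1}\le\sum_{j\in U_t}p_{t+1,j}|f_j-z_t|^2-|Z|^2.$$
Thus $\mathbb EV_{t+1}\le\mathbb EV_t-(\mathbb EV_t)^2/(eN)$, and so $\mathbb EV_T\le eN/T$. Moreover,
$$\sum_{i,j\in U_T}p_{T,i}p_{T,j}\big(1-\cos\langle\omega,\mu_i-\mu_j\rangle\big)=p_T(U_T)V_T\le V_T.$$

Now average over $\omega$ uniform on $[-d^{-1/2},d^{-1/2}]^d$. We have $|\sin u/u|\le(1+u^2/3)^{-1/2}$, because $|\sin u/u|$ is at most $e^{-u^2/6}$ for $|u|\le\pi$ and at most $1/|u|$ otherwise. The average of $\cos\langle\omega,\Delta\rangle$ is therefore at most $(1+\|\Delta\|^2/(3d))^{-1/2}$. Since $1-(1+x)^{-1/2}\ge x/(2+2x)$,
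$$\mathbb E\sum_{i,j\in U_T:\ \|\mu_i-\mu_j\|\ge R}p_{T,i}p_{T,j}\le\frac{2eN}T\Big(1+\frac{3d}{R^2}\Big).\tag{9}$$
The remaining pairs contribute at most $nb$ to $\ell_T(b)^2$. This proves (b).

(c) Here $U_t$ is the whole corpus and $|E_t|\le1$, so $H_t\le2p_t(E_t^c)$. The proof of (a) with $b=1$, together with the monotonicity of $\mathbb EH_t$, gives the first bound. The second is (9). ∎

**Lemma B.3 (Entropy loss within a set of texts).** *Let $S$ be a set of at most $K'$ texts whose current laws satisfy $\chi^2(q_i\|q_j)\le\chi$ for all $i,j\in S$. Define*
$$G(S,p)=\sum_{i\in S}p_i\log\frac{K'p_i}{p(S)}\ge0.$$
*Whatever the laws of the other texts, a text update satisfies $\mathbb EG(S,p')\le G(S,p)+\chi/N$.*

*Proof.* Discard texts of weight zero, and assume $S$ is nonempty. Put $\pi_i=p_i/p(S)$, $q_S=\sum_{i\in S}\pi_iq_i$ and $u_i=\mathrm dq_i/\mathrm dq_S-1$. Bounding relative entropy by $\chi^2$ divergence gives
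$$G(S,p')\le\sum_{i\in S}p_i'\log(K'\pi_i)+\sum_{i\in S}\frac{(p_i'-\pi_ip'(S))^2}{\pi_ip'(S)},$$
where $0/0=0$. The first sum has mean $G(S,p)$.

Let $\xi_j$ indicate that the $j$th sampled text lies in $S$. Then $p'(S)$ and $p_i'-\pi_ip'(S)$ are the conditional means, given the images, of
$$\frac1N\sum_j\xi_j\qquad\text{and}\qquad\frac{\pi_i}N\sum_j\xi_ju_i(y^{(j)}).$$
The function $(x,z)\mapsto x^2/z$ is jointly convex. So the second sum has mean at most
$$\sum_{i\in S}\pi_i\,\mathbb E\frac{\big(\sum_j\xi_ju_i(y^{(j)})\big)^2}{N\sum_j\xi_j}\le\frac1N\sum_{i\in S}\pi_i\,\chi^2(q_i\|q_S)\le\frac\chi N.$$
The first inequality holds because, given the indicators, the images with $\xi_j=1$ are independent with law $q_S$. The second is convexity of $\chi^2$. ∎

**Proof of Theorem 3.1.** The upper bound is Lemma B.2(c) with $R^2=s$.

For the lower bound, let $p_0$ be uniform on $K'=\min\{K,2^d\}$ texts. By Appendix A.3, their means can be placed $\sqrt s$ apart in a ball of radius $2\sqrt s$. Place the other means far from these and from each other. Then $\chi\le e^{16s}-1\le Cs$, and Lemma B.3 gives
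$$\mathbb E\operatorname{Ent}(p_t)\ge\log K'-Cst/N.$$
Put $\varepsilon=1-\max_ip_{t,i}\le H_t$. With $h$ the binary entropy, $\operatorname{Ent}(p_t)\le h(\varepsilon)+\varepsilon\log K'$. If $\mathbb EH_t\le0.1$, concavity gives
$$\mathbb E\operatorname{Ent}(p_t)\le h(0.1)+0.1\log K'\le0.6\log K'.$$
Hence $t\ge c(N/s)\log K'$. ∎

### B.2 Proofs of Theorems in Section 4

**Proof of Theorem 4.1.** Maintain a set $S$, initially the support of $p_0$. After each text update, remove the texts of weight above $b$. After the image updates, remove the texts that were refitted. Let $M_1$ and $M_2$ be the total weights removed in these two ways by time $t$, each weight being measured at removal.

The martingale property gives $\mathbb E[p_t(S)+M_1+M_2]=1$, and (2) gives $\mathbb EM_2\le tm(Nb)^k$.

Texts in $S$ have their initial laws. So $G(S,p)$ starts at $0$, and by Lemma B.3 it gains at most $\chi/N$ in expectation per text update. Shrinking $S$ to $S'$ changes it by
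$$p(S')\log\frac{p(S)}{p(S')}-\sum_{i\in S\setminus S'}p_i\log\frac{K'p_i}{p(S)}\ \le\sum_{i\in S\setminus S'}p_i\big(1-\log(K'p_i)\big).$$
Each term on the right is at most $1/K'$. If $p_i>b$, it is also at most $p_i(1-\log(K'b))$. A text is removed at most once, so
$$0\le\mathbb EG(S,p_t)\le t\chi/N+1+\big(1-\log(K'b)\big)\mathbb EM_1.$$
As $\mathbb EM_1\le1$, this gives $\mathbb EM_1\le(2+t\chi/N)/\log(K'b)$. The theorem follows from $H_t\ge(1-b)p_t(S)$. ∎

The upper bound needs two more lemmas. For two distinct texts, let $\Delta$ be the difference between the first coordinates of their means, and let $v$ be the sum of their first-coordinate variances. A refit leaves such a variance unchanged or multiplies it by a normalized chi-square variable. So these variances stay positive almost surely, which is all we use about the covariances. Define
$$w_\tau=\frac{\tau^{-a}}{1+\Delta^2/(v\tau)}.$$

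**Lemma B.4 (A comparison function for two image laws).** *Suppose the weights of both texts satisfy $\kappa(p)\in[\kappa_-,\kappa_+]\subset(0,1]$, and let $0<a\le\kappa_-/(20\kappa_+)$. For $\tau\ge72$, one image update satisfies $\mathbb Ew_\tau'\le w_{\tau+10\kappa_+}$.*

*Proof.* Condition on the numbers of times the two texts are drawn. Then $\Delta'=\Delta+\sqrt{hv}\,g$, where $g$ is standard normal and $h\in[0,1]$. The variable $v'$ has mean $v$ and is independent of $g$, since Gaussian sample means and sample variances are independent. The average of $h$ over the counts is a convex combination of the two values of $\kappa$, so it lies in $[\kappa_-,\kappa_+]$.

Put $f(z)=1/(1+z^2)$, $z=\Delta/\sqrt{v\tau}$ and $x=1-f(z)$. The function $w_\tau$ is concave in $v$. So, given the counts,
$$\tau^a\,\mathbb Ew_\tau'\le\mathbb Ef\big(z+\sqrt{h/\tau}\,g\big).$$
Direct calculation gives
$$\frac{f''(z)}{2f(z)}=(1-x)(4x-1)\le5x-1,\qquad|f^{(4)}|\le24f,\qquad f(z+u)\le2(1+u^2)f(z).$$
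By Taylor's theorem, with $\mathbb Eg^4+\mathbb Eg^6=18$,
$$\mathbb Ef\big(z+\sqrt{h/\tau}\,g\big)\le f(z)\Big(1+\frac h\tau(5x-1)+\frac{36h^2}{\tau^2}\Big)\le f(z)\Big(1+\frac h\tau\big(5x-\tfrac12\big)\Big).$$
Average over the counts and put $\varepsilon=10\kappa_+/\tau\le1$. We get $\mathbb Ew_\tau'\le w_\tau(1+\varepsilon(x/2-a))$. On the other hand,
$$\frac{w_{\tau(1+\varepsilon)}}{w_\tau}=(1+\varepsilon)^{-a}\Big(1-\frac{x\varepsilon}{1+\varepsilon}\Big)^{-1}\ge e^{\varepsilon(x/2-a)}\ge1+\varepsilon(x/2-a).\qquad∎$$

Write $\langle X\rangle=T^{-1}\sum_{t=1}^T\mathbb EX_t$ for time averages, and put $\nu(b)=m\min\{(Nb)^k,(Nb)^{-1}\}$.

**Lemma B.5 (Decay of overlap).** *Let $m\ge1$, $\lambda\ge2$, $b\in(0,1]$ and $S_t=\{i:b/\lambda<p_{t,i}\le b\}$. There are $a\in(0,1/2)$ and $C_\lambda$, depending only on $\lambda$ and $k$, such that for all $T\ge1$,*
$$\Big\langle\sum_{i\ne j\in S}p_ip_jB(q_i,q_j)\Big\rangle\le C_\lambda\,(\nu(b)T)^{-a}.$$

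*Proof.* Constants in this proof may depend on $\lambda$. Fix a smooth function $\Psi$ supported in $[1/(2\lambda),2]$, with $0\le\Psi(u)\le u$ and $\Psi(u)=u$ on $[1/\lambda,1]$. Put $\psi(p)=b\Psi(p/b)$. Let $\kappa_\pm$ be the extreme values of $\kappa$ on $[b/(2\lambda),\min\{2b,1\}]$. By (3), both are of order $\nu(b)/m$. So Lemma B.4 applies with an exponent $a$ that depends only on $\lambda$ and $k$.

*Step 1: one text update.* Let $\varepsilon_i=\psi(p_i')-\psi(p_i)$. For large $C$, the functions $Ce^{-u}\pm\Psi(u)$ and $Ce^{-u}-\Psi(u)^2$ are convex. Jensen's inequality gives $|\mathbb E\varepsilon_i|\le C\mathcal D_i(b)$ and
$$\mathbb E\varepsilon_i^2=\mathbb E\big[\psi(p_i')^2-\psi(p_i)^2\big]-2\psi(p_i)\,\mathbb E\varepsilon_i\le Cb\,\mathcal D_i(b).$$
At most $4\lambda/b$ of the $\varepsilon_i$ are nonzero, so $\mathbb E(\sum_i|\varepsilon_i|)^2\le C\sum_i\mathcal D_i(b)$ by Cauchy–Schwarz. Also $\sum_j\psi(p_j)\le1$. For any coefficients $w_{ij}\in[0,\bar w]$ fixed before the update, expanding the product therefore gives
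$$\mathbb E\sum_{i\ne j}w_{ij}\big(\psi(p_i')\psi(p_j')-\psi(p_i)\psi(p_j)\big)\le C\bar w\sum_i\mathcal D_i(b).\tag{10}$$

*Step 2: iteration.* Fix $t\ge1$. For $0\le u\le t$, put $\tau_u=72+10\kappa_+m(t-u)$ and
$$O_u=\sum_{i\ne j}\psi(p_{u,i})\psi(p_{u,j})\,w_{\tau_u}(q_{u,i},q_{u,j}),\qquad D_u=\mathbb E\sum_i\mathcal D_{u,i}(b).$$
Apply Lemma B.4 to the $m$ image updates of macro step $u+1$, and then (10) to its text update. This yields $\mathbb EO_{u+1}\le\mathbb EO_u+C\tau_u^{-a}D_u$. Since $O_0\le\tau_0^{-a}$,
$$\mathbb EO_t\le C\nu(b)^{-a}\Big(t^{-a}+\sum_{u<t}(t-u)^{-a}D_u\Big).$$
Also $B(q_i,q_j)\le e^{-\Delta^2/(4v)}\le72^aw_{72}$, so the sum in the lemma is at most $72^aO_t$ at time $t$. Average over $t\le T$, using $\sum_uD_u\le1$ from (6). ∎

**Proof of Theorem 4.2.** By conditioning on $\mathcal F_{t_0}$, we may take $t_0=0$. Let $A\ge1$ and $b_1\in(0,1/2]$ be chosen later. We divide the texts by weight.

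*Weights at most $b$.* Their expected total is at most $\mathbb E\Phi_t(b)\le\Phi_0(b)$.

*Weights in $(b,b_1]$.* Consider a band $S_t=\{i:z/2<p_{t,i}\le z\}$, where $z=2^{-j}b_1>b$ and $j\ge0$. Cauchy–Schwarz in $L^2(r)$ gives
$$\sum_{i\in S}p_i\beta_i\le\Big\|\sum_{i\in S}p_i\sqrt{L_i}\Big\|_{L^2(r)}\le\Big(z+\sum_{i\ne j\in S}p_ip_jB(q_i,q_j)\Big)^{1/2}.$$
Put $x=z+(\nu(z)T)^{-a}$, with $a$ from Lemma B.5 for $\lambda=2$. By that lemma, (8) and (6),
$$\langle p(S)\rangle\le C\sqrt{Mx}+C(1+N/M)/T.$$
If $x\le1$, take $M=2x^{-1/3}$ and use $T\ge N$ to get $\langle p(S)\rangle\le C(x^{1/3}+1/T)$. If $x>1$, this bound is trivial.

The assumption on $T$ implies
$$\frac1{\nu(z)T}\le\frac{(b/z)^k+z}A,\qquad\frac1b\le NmT.$$
By the first inequality, the sum of $x^{1/3}$ over the bands is bounded by geometric series. By the second, there are at most $1+\log_2(NmT)\le CA^{-1/2}T$ bands. The time-averaged weight in $(b,b_1]$ is thus at most $C(b_1^{1/3}+A^{-a/3})$.

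*Weights above $b_1$.* Let $S_t$ now be the set of these texts. By (4),
$$\sum_{i\ne j\in S}p_ip_j\le\sum_{i\ne j\in S}p_ip_jB(q_i,q_j)+4\sum_{i\in S}p_i(1-\beta_i).$$
Apply Lemma B.5, (7) and (6) at scale $1$ with $\lambda=1/b_1$. Since $\nu(1)T\ge T/N\ge A$, the time average is at most $C'A^{-a'}$, where $C',a'>0$ depend only on $b_1$ and $k$.

Finally, $H=\sum_{i\ne j}p_ip_j$ is at most $2p(S^c)+\sum_{i\ne j\in S}p_ip_j$. Since $\mathbb EH_t$ is nonincreasing,
$$\mathbb EH_T\le\langle H\rangle\le2\Phi_0(b)+C\big(b_1^{1/3}+A^{-a/3}\big)+C'A^{-a'}.$$
Choose $b_1$ small and then $A$ large. ∎

**Proof of Corollary 4.3.** For the upper bound, apply Theorem 4.2 with $\eta=\delta/3$ and $b=\eta/K$, so that $\Phi_0(b)\le\eta$.

For the lower bound, (1) supplies the term $N$, which suffices if $K<10e^{10}$. Otherwise, Theorem 4.1 with $K'=K$, $\chi=0$ and $b=e^{10}/K$ gives $\mathbb EH_t\ge0.7-tm(e^{10}N/K)^k$. ∎

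The next lemma connects pruning to Theorem 4.2.

**Lemma B.6 (From pruning to concentration).** *For $t\ge t_0$ and $\eta,b\in(0,1]$,*
$$\mathbb E\Phi_t(\eta b)\le\eta+\mathbb E\ell_t(b)+\mathbb Ep_{t_0}(U_{t_0}^c)+(t-t_0)m(Nb)^k.$$

*Proof.* By Doob's inequality, the expected number of texts whose weight exceeds $b$ at some time in $[t_0,t]$ is at most $1/b$. Each contributes at most $\eta b$.

Every other text contributes at most $p_{t,i}$. Such a text lies in $U_t$, or lies outside $U_{t_0}$, or was refitted in a step $u\in(t_0,t]$ with $p_{u,i}\le b$. By the martingale property and (2), these three cases give the last three terms. ∎

**Proof of Theorem 4.4.** *Upper bound.* Let $n$ attain the minimum defining $\Theta$, and put $R^2=sn^{2/d}/9$. By Appendix A.3, Lemma B.2 applies with these $n$ and $R$. Put $\eta=\delta/7$ and $T=\lceil A(d_*N+\Theta)\rceil$ with $A\ge1$, and define $b$ by $Tm(Nb)^k=\eta$. Then $(nb)^k=\eta W(n)/T\le1/A$.

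We claim that, for a large constant $A$, some $t\le T$ has $\mathbb E\ell_t(b)\le\eta$. There are three cases.

- If $K\le2n$, then $\ell_0(b)\le2nb$.
- If $2n<K\le ne^{d/2}$ and $sK^{2/d}\le1$, then $R\le1$ and $P(n)\ge N\log(K/n)/(9R^2)$. Also $\log(1+Kb)\le2\log(K/n)$. Lemma B.2(a) gives $\mathbb E\ell_t(b)\le nb+C/A$ for some $t<T$.
- Otherwise $K>ne^{d/2}$ or $sK^{2/d}>1$. In either case $Nd/(9R^2)\le2P(n)+d_*N$. Lemma B.2(b) gives $(\mathbb E\ell_T(b))^2\le nb+C/A$.

This proves the claim. Lemma B.6 with $t_0=0$ gives $\mathbb E\Phi_t(\eta b)\le3\eta$. Since $1/(m(N\eta b)^k)=\eta^{-k-1}T$, Theorem 4.2 brings the expected diversity down to $7\eta=\delta$ within $C(T+\log m)$ further steps.

*Lower bound.* Let $C_0\ge2$ be a large constant. If $\Theta<C_0d_*N$, the bound follows from (1). Otherwise define $n$ by $W(n)=\Theta/2$. Then $n\ge(C_0/2)^{1/k}$, and $n<K$ because $\Theta\le W(K)$. The definition of $\Theta$ forces $P(n)\ge\Theta/2$.

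Put $\bar s=sn^{2/d}$ and $h=\min\{d,\log(K/n)\}$. Then
$$\frac\Theta2\le P(n)\le\frac N{\bar s}\min\{d,2\log(K/n)\},$$
so $\bar s\,\Theta\le4Nh$. Moreover $\bar s\le1$. This is immediate if $sK^{2/d}\le1$, and otherwise it follows from $\bar s\le2Nd/\Theta$.

Let $p_0$ be uniform on $K'=\lceil ne^h\rceil\le K$ texts. Place their means $\sqrt s$ apart in a ball of radius $\sqrt s\,(K')^{1/d}\le2e\sqrt{\bar s}$. Place the other means far from these and from each other. By (5), we may take $\chi=C_1\bar s$ with $C_1$ absolute.

Apply Theorem 4.1 with $b=1/(\varepsilon n)$ and $t\le\varepsilon^{k+1}\Theta$, where $\varepsilon\in(0,1)$. We have
$$tm(Nb)^k\le2\varepsilon,\qquad t\chi/N\le4C_1\varepsilon h,\qquad\log(K'b)\ge h+\log(1/\varepsilon).$$
Hence
$$1-\mathbb EH_t\le b+2\varepsilon+\frac2{\log(1/\varepsilon)}+4C_1\varepsilon.$$
Choose $\varepsilon$ so that the last three terms sum to at most $1/4$, and then $C_0$ so that $b\le1/4$. It follows that $T_{\rm col}\ge\varepsilon^{k+1}\Theta\ge c(N+\Theta)$. ∎

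**Proof of Corollary 4.5.** Put $X=W(K)$.

(i) Here $d_*=1$, and $P(n)=\frac{2N}s\int_n^Ku^{-1-2/d}\,\mathrm du\asymp\frac Ns\log(X/W(n))$. On $[W(1),X]$, the function $w\mapsto\frac Ns\log(X/w)+w$ is minimized at $w=\min\{X,N/s\}$. Its minimum is $\asymp\frac Ns\log(1+sX/N)$.

(ii) Let $n_*>0$ solve $(N/s)n^{-2/d}=W(n)$. The common value $Y$ is the second entry of the stated minimum. If $n\ge K/2$, then $W(n)\ge2^{-k}X$. If $n<K/2$, then $P(n)\ge c(N/s)n^{-2/d}$, so $P(n)+W(n)\ge cY$. Conversely, $\Theta\le X$ always. If $1\le n_*\le K$, then $\Theta\le(d+1)Y$. If $n_*>K$, then $X<Y$. If $n_*<1$, then $\Theta\le P(1)+W(1)\le d+1$. ∎

### B.3 Proofs of Theorems in Section 5

**Proof of Theorem 5.1.** Constants here may depend on $N$ and $\gamma$. Fix $\alpha\in(0,1)$ and put $t_1=\lfloor\alpha\log K/\mathcal I\rfloor$. Let $M_\theta=\mathbb E\bar\Lambda^{1+\theta}$. Since $\theta^{-1}\log M_\theta\to\mathcal I$ as $\theta\downarrow0$, we can fix $\theta\in(0,1)$ such that
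$$4\xi:=\theta-\alpha\log M_\theta/\mathcal I>0.$$
Put $b=K^{-\xi}$, and let $U_{-1}$ be the whole corpus. Call a time $t$ *good* if
$$\max_{i\in U_{t-1}}p_{t,i}\le b\qquad\text{and}\qquad p_t(U_t^c)\le\sqrt b.$$
Let $\tau$ be the first time that is not good.

*Step 1: likelihood ratios at a good time.* Let $q_\circ=\mathcal N(0,I)$. Let $\pi$ be $p_t$ conditioned on $U_t$, and put $r_U=\sum_i\pi_iq_{0,i}$. Then
$$\chi^2(r_U\|q_\circ)=\sum_{i,j}\pi_i\pi_j\big(e^{\langle\mu_i,\mu_j\rangle}-1\big)\le2be^\gamma+o(1).$$
So $r_t$ is within total variation distance $o(1)$ of $q_\circ$. For $i\in U_t$, write
$$L_{t,i}=\frac{\mathrm dq_{0,i}}{\mathrm dq_\circ}\cdot\frac{\mathrm dq_\circ}{\mathrm dr_t}.$$
Under $r_t$, the first factor converges in law to $e^{\sqrt\gamma g_1-\gamma/2}$, and the second tends to $1$ in $L^1$. For large $K$ we have $r_t\ge r_U/2$, so convexity and (5) give $\int L_{t,i}^3\,\mathrm dr_t\le4e^{12\gamma}$. By uniform integrability,
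$$\mathbb E[\bar L_{t,i}^{1+\theta}\mid\mathcal F_t]=M_\theta+o(1),\qquad\mathbb E[\bar L_{t,i}\log\bar L_{t,i}\mid\mathcal F_t]=\mathcal I+o(1).\tag{11}$$
All these estimates are uniform over good states and over $i\in U_t$.

*Step 2: no collapse by time $t_1$.* Put $Y_t=\sum_{i\in U_{t-1}}p_{t,i}^{1+\theta}$. By (11), for $t\le t_1$,
$$\mathbb E[Y_t;\tau\ge t]\le K^{-\theta}(M_\theta+o(1))^t\le K^{-4\xi+o(1)}.$$
If the first condition fails at $\tau$, then $Y_\tau>b^2$. This happens with $\tau\le t_1$ with probability at most $(t_1+1)K^{-2\xi+o(1)}\to0$.

Let $J_t$ be the total weight at time $t$ of the texts that were first refitted in a step $u\le t$ with $p_{u,i}\le b$. This is a nonnegative submartingale, and $\mathbb EJ_t\le tm(Nb)^k$ by (2). If the first condition holds at $\tau$, then $J_\tau=p_\tau(U_\tau^c)>\sqrt b$. By Doob's inequality, this happens with $\tau\le t_1$ with probability at most $t_1m(Nb)^k/\sqrt b\to0$.

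Thus $\mathbb P(\tau>t_1)\to1$. At a good time $1-H_t\le2b$, which proves the first limit.

*Step 3: collapse shortly afterwards.* The conditional expected entropy loss in a text update is
$$\sum_ip_{t,i}\,\mathbb E[\bar L_{t,i}\log\bar L_{t,i}\mid\mathcal F_t].$$
Each term is nonnegative, and by (11) the sum is at least $\mathcal I-o(1)$ at good times. With Step 2, this gives
$$\mathbb E\operatorname{Ent}(p_{t_1})\le(1-\alpha+o(1))\log K,\qquad\mathbb Ep_{t_1}(U_{t_1}^c)=o(1).$$

Put $\varepsilon=\sqrt{1-\alpha}$ and $T=\lceil\varepsilon\log K\rceil$. For large $K$, Lemma B.2 applies with $n=1$, $R^2=\gamma$ and $t_0=t_1$. If $m=0$, part (c) gives $\mathbb EH_{t_1+T}\le C\varepsilon+o(1)$.

If $m\ge1$, fix $\eta\in(0,1)$ and define $b'$ by $Tm(Nb')^k=\eta$, so that $b'\to0$. Part (a) and Lemma B.6 give a time $t\le t_1+T$ with
$$\mathbb E\Phi_t(\eta b')\le2\eta+C\varepsilon+o(1).$$
Now apply Theorem 4.2 and use $N+\log m=o(\log K)$.

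In both cases, the expected diversity is at most $5\eta+C\varepsilon+o(1)$ from time $t_1+(C_\eta\varepsilon+o(1))\log K$ onward. The constants $C$ and $C_\eta$ do not depend on $\alpha$. Letting $\alpha\uparrow1$ and then $\eta\downarrow0$ proves the second limit. ∎
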